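\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[An Elementary Proof of Contraction for Random Scans]
{An Elementary Proof of Contraction for Random-Scan Gibbs Sampling and CAVI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a strongly log-concave target, the random-scan Gibbs sampler contracts
relative entropy, and random-scan coordinate ascent variational inference
(CAVI) contracts its objective gap by the same factor. Power recently proved
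both statements for arbitrary positive selection probabilities, by means of
multivariate transport maps. We give an elementary proof, with the same
hypotheses and the same constant. The Gibbs result is proved in its dual form,
which can be integrated one scalar coordinate at a time using a substitution
and H\"older's inequality. This requires no triangular map, no Jacobian
determinant, and no regularisation argument. The CAVI result is then deduced
from the Gibbs result and the law of large numbers.
\end{abstract}

\maketitle

\section{Introduction}

The Gibbs sampler and coordinate ascent variational inference (CAVI) both
approximate a target distribution $\pi\propto\exp(-U)$ by revising one block of
variables per step. When the block is chosen at random and $U$ is strongly
convex, each behaves much like randomised coordinate descent, with relative
entropy as the objective.

For uniformly chosen blocks, this was made quantitative by Ascolani, Lavenant,
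and Zanella for the Gibbs sampler \cite{ALZ}, and by Lavenant and Zanella for
CAVI \cite{LZ}, the latter building on work of Arnese and Lacker \cite{AL}.
Power \cite{Power} allows any positive selection probabilities $\theta$, and
obtains a common contraction factor $1-\lambda^\star_\theta$ for the two
algorithms. His proof begins with a short pointwise estimate for $U$, and the
remaining work lies in passing from points to probability measures. For the
Gibbs sampler, he follows \cite{ALZ}: one takes the Knothe--Rosenblatt map from
the current law $\mu$ to $\pi$, supposes it to be a diffeomorphism, and computes
entropies along partial interpolations of this map. A general $\mu$ is then
reached by truncation and regularisation, for which he refers to
\cite[Section~5.4]{ALZ}. For CAVI, he gives a separate argument using optimal
transport maps and the displacement convexity of entropy.

The aim of this paper is to simplify the passage from points to measures. We
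keep the pointwise estimate, and include its proof. We then work with test
functions in place of $\mu$. A test function which ignores block $m$ is
unaffected by a move in that block, so such functions can be added to the two
sides of the pointwise estimate at no cost. After exponentiation, the resulting
inequality keeps its form when a scalar coordinate is integrated out.
Integrating out every coordinate gives the dual of the Gibbs result. Since
$\mu$ takes no part in the integration, there is nothing to regularise. We also
show that CAVI needs no geometry of its own: its rate follows by applying the
Gibbs result to many replicas of each block.

The tools have a long history. The duality between entropy inequalities for
marginals and Brascamp--Lieb inequalities is developed by Carlen and
Cordero-Erausquin \cite{CCE}; Caputo and Salez \cite{CS} discuss it for Gibbs
samplers, including Gaussian ones. Our integration lemma is a special case of
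the extended Pr\'ekopa--Leindler inequality of Cordero-Erausquin and Maurey
\cite{CEM}, and of the geometric forward-reverse Brascamp--Lieb inequality of
Courtade and Liu \cite[Corollary~1.17]{CL}. We use neither result, as the case
in hand follows by adding H\"older's inequality to the textbook proof of the
Pr\'ekopa--Leindler inequality \cite{Gardner}. Recovering a mean-field
functional from a large particle system is a classical device of statistical
mechanics \cite{MS}, and in taking the limit we borrow an averaging argument of
Hoeffding \cite{Hoeffding}. Our contribution is to show that these tools suffice
for both theorems.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:results} states the
two theorems. Section~\ref{subsec:lemmas} proves the pointwise estimate and the
integration lemma, which are applied to the Gibbs sampler in
Section~\ref{subsec:gibbs}. Section~\ref{subsec:cavi} treats CAVI, and
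Section~\ref{sec:discussion} compares the argument with the earlier ones.

\section{Coordinate-wise algorithms and standing assumptions}\label{sec:setup}

\subsection{The target and its block structure}

Split $x\in\R^d$ into blocks $x_m\in\R^{d_m}$, $1\le m\le M$. A subscript $-m$
removes block $m$ from a point, or takes the corresponding marginal of a
measure. The target is the probability measure
$\pi(\mathrm{d}x)=e^{-U(x)}\dd x$, and block $m$ is selected with probability
$\theta_m>0$, where $\sum_m\theta_m=1$. Our hypotheses are those of
\cite{Power}.

\medskip
\noindent\textbf{Assumption A.}
We have $U(x)=U_0(x)+\sum_{m=1}^M U_m(x_m)$, with $U_0,\ldots,U_M$ real-valued
and convex and $U_0\in C^1(\R^d)$. There are constants $L_m>0$ such that, for
all $x$, $m$, and $y_m$,
\begin{equation}\label{eq:smooth}
U_0(y_m,x_{-m})\le U_0(x)+\langle\nabla_mU_0(x),y_m-x_m\rangle
+\frac{L_m}{2}\|y_m-x_m\|^2.
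\end{equation}

\begin{defn}[Selection-adapted convexity \cite{Power}]
We denote by $\lambda^\star_\theta$ the greatest $\lambda\ge0$ for which
\begin{equation}\label{eq:convex}
U_0(y)\ge U_0(x)+\langle\nabla U_0(x),y-x\rangle
+\frac{\lambda}{2}\sum_{m=1}^M\frac{L_m}{\theta_m}\|y_m-x_m\|^2
\qquad\text{for all }x,y\in\R^d.
\end{equation}
\end{defn}

Comparing \eqref{eq:smooth} with \eqref{eq:convex} gives
$\lambda^\star_\theta\le\theta_m$ for every $m$. We suppose throughout that
$\lambda^\star_\theta>0$.

Call a function on a Euclidean space \emph{admissible} if it is continuous,
strictly positive, and at most $Ce^{-c\|x\|^2}$ for some $c,C>0$. Fixing a
coordinate preserves admissibility, and so does integrating one out, by
dominated convergence. Real-valued convex functions are continuous and have
affine minorants, so \eqref{eq:convex} shows that $e^{-U}$ is admissible.

\subsection{The Gibbs sampler}

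The kernel $P_m$ redraws $x_m$ from $\pi(\cdot\mid x_{-m})$, and one step of the
sampler is $P^\theta:=\sum_m\theta_mP_m$. We use two standard properties of
relative entropy, valid for arbitrary probability measures on Euclidean spaces
\cite[Lemma~1.4.3 and Theorem~C.3.1]{DE}. The first is the Donsker--Varadhan
formula, in the normalised form
\begin{equation}\label{eq:DV}
\KL(\nu\mid\rho)=\sup\left\{\int\psi\dd\nu:\ \psi\text{ bounded and continuous},
\ \int e^{\psi}\dd\rho\le1\right\}.
\end{equation}
It shows in particular that $\KL(\cdot\mid\rho)$ is convex. The second is the
chain rule
\begin{equation}\label{eq:chain}
\KL(\mu\mid\pi)=\KL(\mu_{-m}\mid\pi_{-m})
+\E_{\mu_{-m}}\bigl[\KL\bigl(\mu(\cdot\mid X_{-m})\bigm|
\pi(\cdot\mid X_{-m})\bigr)\bigr].
\end{equation}

\subsection{CAVI}

Let $\mathcal{Q}$ be the set of product laws $q=q_1\otimes\cdots\otimes q_M$ with
finite second moments, and put $F(q):=\KL(q\mid\pi)$ and
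$F^\star:=\inf_{\mathcal{Q}}F$. Thus $F^\star=F(q^\star)$ for the mean-field
approximation $q^\star$. Writing $\mathcal{H}(\nu):=\int\nu\log\nu$ when $\nu$
has a density, and $+\infty$ otherwise, we have
\begin{equation}\label{eq:split}
F(q)=\int U\dd q+\sum_{m=1}^M\mathcal{H}(q_m).
\end{equation}
No term equals $-\infty$, because $U$ is bounded below and the second moments
are finite.

When $F(q)<\infty$, the update $\mathcal{C}_mq$ minimises $F$ over factor $m$,
with the other factors held fixed. To identify it, set
\[
V_m(z):=\int U(z,x_{-m})\,q_{-m}(\mathrm{d}x_{-m}),\qquad
Z_m:=\int e^{-V_m(z)}\dd z.
\]
Here $e^{-V_m(z)}\le Ce^{-c\|z\|^2}$, and $V_m$ is finite $q_m$-almost
everywhere, so $0<Z_m<\infty$. Since
$\int V_m\dd\nu+\mathcal{H}(\nu)=\KL(\nu\mid e^{-V_m}/Z_m)-\log Z_m$, the new
factor has density $e^{-V_m}/Z_m$, and
\begin{equation}\label{eq:gain}
F(q)-F(\mathcal{C}_mq)=\mathcal{H}(q_m)+\int U\dd q+\log Z_m.
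\end{equation}
The algorithm iterates $q^{(n)}=\mathcal{C}_{I_n}q^{(n-1)}$, with the indices
$I_n$ drawn independently from $\theta$.

\section{Main results}\label{sec:results}

The following are Theorems~2 and~3 of \cite{Power}.

\begin{thm}[Contraction for the Gibbs sampler]\label{thm:gibbs}
Let Assumption~A hold with $\lambda^\star_\theta>0$, and let $\mu$ be any
probability measure with $\KL(\mu\mid\pi)<\infty$. Then
\begin{equation}\label{eq:marginal}
\sum_{m=1}^M\theta_m\KL(\mu_{-m}\mid\pi_{-m})
\le(1-\lambda^\star_\theta)\KL(\mu\mid\pi),
\end{equation}
or, in conditional form,
\begin{equation}\label{eq:conditional}
\lambda^\star_\theta\,\KL(\mu\mid\pi)\le\sum_{m=1}^M\theta_m
\E_{\mu_{-m}}\bigl[\KL\bigl(\mu(\cdot\mid X_{-m})\bigm|
\pi(\cdot\mid X_{-m})\bigr)\bigr].
\end{equation}
In particular,
$\KL(\mu P^\theta\mid\pi)\le(1-\lambda^\star_\theta)\KL(\mu\mid\pi)$.
\end{thm}

\begin{thm}[Contraction for CAVI]\label{thm:cavi}
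Let Assumption~A hold with $\lambda^\star_\theta>0$, and let $q\in\mathcal{Q}$
have $F(q)<\infty$. Then
\begin{equation}\label{eq:cavi}
\sum_{m=1}^M\theta_m\bigl[F(\mathcal{C}_mq)-F^\star\bigr]
\le(1-\lambda^\star_\theta)\bigl[F(q)-F^\star\bigr].
\end{equation}
In particular, starting from $q^{(0)}=q$, the gaps
$\Delta_n:=F(q^{(n)})-F^\star$ satisfy
$\E[\Delta_{n+1}\mid q^{(n)}]\le(1-\lambda^\star_\theta)\Delta_n$ and
$\E[\Delta_n]\le(1-\lambda^\star_\theta)^n\Delta_0$.
\end{thm}

\section{Proofs}

Write $\lambda=\lambda^\star_\theta$. If $M=1$, then a single update returns
$\pi$ and both theorems are trivial. We therefore take $M\ge2$, so that
$0<\lambda<1$.

\subsection{A pointwise estimate and its integration}\label{subsec:lemmas}

Let $\A_m$ be the matrix which multiplies block $m$ by $\lambda/\theta_m$ and
every other block by zero. Then
\begin{equation}\label{eq:A}
\text{each }\A_m\text{ is diagonal with entries in }[0,1],
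\qquad\sum_{m=1}^M\theta_m\A_m=\lambda\mathbf{I}.
\end{equation}
The first lemma is due to Power \cite[Lemma~12]{Power}.

\begin{lem}[Pointwise estimate]\label{lem:point}
For all $x,y\in\R^d$,
\begin{equation}\label{eq:point}
\sum_{m=1}^M\theta_mU\bigl(x+\A_m(y-x)\bigr)\le(1-\lambda)U(x)+\lambda U(y).
\end{equation}
\end{lem}

\begin{proof}
We check each summand of $U$. With $\delta=y-x$, \eqref{eq:smooth} and then
\eqref{eq:convex} give
\begin{align*}
\sum_m\theta_mU_0(x+\A_m\delta)-U_0(x)
&\le\lambda\Bigl[\langle\nabla U_0(x),\delta\rangle
+\frac{\lambda}{2}\sum_m\frac{L_m}{\theta_m}\|\delta_m\|^2\Bigr]\\
&\le\lambda\bigl[U_0(y)-U_0(x)\bigr].
\end{align*}
For $j\ge1$, only the term $m=j$ moves the argument of $U_j$, and by convexity
\[
\theta_j\Bigl[U_j\Bigl(x_j+\frac{\lambda}{\theta_j}\delta_j\Bigr)-U_j(x_j)\Bigr]
\le\lambda\bigl[U_j(y_j)-U_j(x_j)\bigr].\qedhere
\]
\end{proof}

\begin{lem}[Integration]\label{lem:integrate}
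Let $\A_1,\ldots,\A_M$ be any $d\times d$ matrices satisfying \eqref{eq:A}. If
$f,g,h_1,\ldots,h_M$ are admissible functions on $\R^d$ and
\begin{equation}\label{eq:hyp}
f(x)^{1-\lambda}g(y)^{\lambda}\le
\prod_{m=1}^Mh_m\bigl(x+\A_m(y-x)\bigr)^{\theta_m}\qquad\text{for all }x,y,
\end{equation}
then
$\bigl(\int f\bigr)^{1-\lambda}\bigl(\int g\bigr)^{\lambda}
\le\prod_m\bigl(\int h_m\bigr)^{\theta_m}$.
\end{lem}

\begin{proof}
First let $d=1$, so that each $\A_m$ is a number $a_m\in[0,1]$. Let $x(s)$ and
$y(s)$ be the quantile functions of the densities $f/\int f$ and $g/\int g$.
These densities are positive and continuous, so $x$ and $y$ are increasing $C^1$
bijections from $(0,1)$ to $\R$, with $f(x)x'=\int f$ and $g(y)y'=\int g$. Each
$z_m:=(1-a_m)x+a_my$ is another such bijection, and
$z_m'\ge(x')^{1-a_m}(y')^{a_m}$ by the arithmetic--geometric mean inequality.
Since $\sum_m\theta_ma_m=\lambda$, \eqref{eq:hyp} gives
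\[
\Bigl(\int f\Bigr)^{1-\lambda}\Bigl(\int g\Bigr)^{\lambda}
=\bigl(f(x)x'\bigr)^{1-\lambda}\bigl(g(y)y'\bigr)^{\lambda}
\le\prod_m\bigl(h_m(z_m)z_m'\bigr)^{\theta_m}
\]
at every $s\in(0,1)$. Integrate in $s$, apply H\"older's inequality with
exponents $1/\theta_m$, and use $\int_0^1h_m(z_m)z_m'\dd s=\int h_m$.

For $d>1$, fix the first $d-1$ scalar coordinates of $x$ and of $y$. Because the
$\A_m$ are diagonal, \eqref{eq:hyp} becomes a one-dimensional instance of itself
in the last coordinate. The case just proved then says that the integrals of
$f,g,h_m$ over that coordinate satisfy \eqref{eq:hyp} on $\R^{d-1}$, with the
last row and column of each $\A_m$ deleted. These integrals are admissible, so
the claim follows by induction.
\end{proof}

\subsection{The Gibbs result}\label{subsec:gibbs}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
For each $m$, take a bounded continuous function $\psi_m$ of $x_{-m}$ with
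$\int e^{\psi_m}\dd\pi_{-m}\le1$, and define
\[
\Psi:=\frac{1}{1-\lambda}\sum_m\theta_m\psi_m,\qquad
f:=e^{\Psi-U},\qquad g:=e^{-U},\qquad h_m:=e^{\psi_m-U}.
\]
The functions $f,g,h_m$ are admissible. As $x+\A_m(y-x)$ agrees with $x$ outside
block $m$, the $\psi_m$ cancel from \eqref{eq:hyp}, and what remains is exactly
\eqref{eq:point}. Since $\int g=1$ and $\int h_m\le1$, Lemma~\ref{lem:integrate}
yields $\int e^{\Psi}\dd\pi=\int f\le1$. By \eqref{eq:DV},
\[
\sum_m\theta_m\int\psi_m\dd\mu_{-m}=(1-\lambda)\int\Psi\dd\mu
\le(1-\lambda)\KL(\mu\mid\pi).
\]
Taking the supremum over each $\psi_m$ proves \eqref{eq:marginal}, again by
\eqref{eq:DV}.

The chain rule \eqref{eq:chain} turns \eqref{eq:marginal} into
\eqref{eq:conditional}. It also gives
$\KL(\mu P_m\mid\pi)=\KL(\mu_{-m}\mid\pi_{-m})$, so by convexity
$\KL(\mu P^\theta\mid\pi)$ is at most the left-hand side of \eqref{eq:marginal}.
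\end{proof}

\subsection{The CAVI result}\label{subsec:cavi}

The preceding proof establishes \eqref{eq:conditional}, with constant $\lambda$,
for every target whose density is admissible and whose potential satisfies
\eqref{eq:point}. We apply it to an enlarged target.

\begin{proof}[Proof of Theorem~\ref{thm:cavi}]
Replace block $m$ by a block $\mathbf{x}_m=(x_m^1,\ldots,x_m^N)$ of $N$ replicas,
and let $\pi_N$ be the probability measure with density $e^{-W}/K$, where
\[
W(\mathbf{x}):=N^{1-M}\sum_{i_1,\ldots,i_M=1}^N
U\bigl(x_1^{i_1},\ldots,x_M^{i_M}\bigr).
\]
Every summand satisfies \eqref{eq:point} for the enlarged blocks, and hence so
does $W+\log K$. Moreover $e^{-W}$ is admissible, being bounded by
$C^Ne^{-c\|\mathbf{x}\|^2}$. Thus \eqref{eq:conditional} holds for $\pi_N$. We
evaluate its two sides at $\mu=q^{\otimes N}$, under which the replicas
$X_m^i\sim q_m$ are all independent.

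For the left-hand side, let $r\in\mathcal{Q}$ have $F(r)<\infty$. Under
$r^{\otimes N}$, every argument of $U$ in the sum has law $r$, so
\eqref{eq:split} gives $\KL(r^{\otimes N}\mid\pi_N)=NF(r)+\log K$. This is
non-negative for all such $r$, whence $\log K\ge-NF^\star$ and
\[
N\bigl[F(q)-F^\star\bigr]\le\KL(q^{\otimes N}\mid\pi_N)<\infty.
\]

For the right-hand side, write $W(\mathbf{X})=\sum_{i=1}^N\widehat V_m(X_m^i)$,
with
\[
\widehat V_m(z):=N^{1-M}\sum_{(i_j)_{j\ne m}}
U\bigl(z,(X_j^{i_j})_{j\ne m}\bigr),\qquad
\widehat Z_m:=\int e^{-\widehat V_m(z)}\dd z.
\]
Then $\pi_N(\cdot\mid\mathbf{X}_{-m})$ is the $N$-fold product of
$e^{-\widehat V_m}/\widehat Z_m$, and the $m$th expectation in
\eqref{eq:conditional} equals
\[
N\,\E\Bigl[\mathcal{H}(q_m)+\int\widehat V_m\dd q_m+\log\widehat Z_m\Bigr]
\le N\Bigl[\mathcal{H}(q_m)+\int U\dd q+\log\E\widehat Z_m\Bigr],
\]
where we used $\E\widehat V_m=V_m$ and Jensen's inequality. Dividing
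\eqref{eq:conditional} by $N$ and inserting \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:finiteN}
\lambda\bigl[F(q)-F^\star\bigr]\le\sum_m\theta_m
\Bigl[F(q)-F(\mathcal{C}_mq)+\log\frac{\E\widehat Z_m}{Z_m}\Bigr].
\end{equation}

It remains to show that $\limsup_{N\to\infty}\E\widehat Z_m\le Z_m$. Partition
the tuples $(i_j)_{j\ne m}$ into classes of size $N$, by shifting all indices
together modulo $N$. No replica occurs twice within a class. Hence
$\widehat V_m(z)$ is an average of variables each distributed as $Y_N(z)$, the
mean of $N$ independent copies of $U(z,X_{-m})$ with $X_{-m}\sim q_{-m}$. By
convexity of the exponential,
\[
\E\widehat Z_m\le\int\E\bigl[e^{-Y_N(z)}\bigr]\dd z\longrightarrow Z_m.
\]
Indeed, $Y_N(z)\to V_m(z)\in(-\infty,\infty]$ almost surely, by the strong law
for variables bounded below, and $e^{-Y_N(z)}\le Ce^{-c\|z\|^2}$ provides
domination. Letting $N\to\infty$ in \eqref{eq:finiteN} and rearranging proves
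\eqref{eq:cavi}. The bounds on $\Delta_n$ follow by applying \eqref{eq:cavi} at
$q^{(n)}$ and iterating.
\end{proof}

\section{Discussion}\label{sec:discussion}

The induction in Lemma~\ref{lem:integrate} is the functional counterpart of the
Knothe--Rosenblatt construction, and the saving comes from dualising before it
is carried out. In \cite{ALZ,Power}, the map starts from $\mu$, whose density may
vanish or be discontinuous. It must be assembled on all of $\R^d$ and
differentiated, and the entropies of its partial interpolations must be
computed. Here one differentiates only the quantile functions of positive
continuous densities on the line. They are discarded after each integration, so
their dependence on the other coordinates never has to be examined. The proof
therefore covers every $\mu$, and non-smooth $U_m$, directly.

For CAVI, the argument of \cite{Power} is already short once the existence of
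optimal maps and the displacement convexity of entropy are granted. The replica
argument is of similar length, and needs neither theorem. It also explains why
the two algorithms share a rate: \eqref{eq:cavi} is the many-replica limit of
the Gibbs inequality \eqref{eq:conditional}, whose constant does not depend on
the dimensions of the blocks.

\end{document}
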